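# On the coverage of HPD credible sets at the boundary of a convex parameter space

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a scalar parameter with one lower bound and a symmetric unimodal pivot, Marchand and Strawderman (2006) showed that the $100(1-\alpha)\%$ HPD credible set based on a truncated right Haar prior covers the boundary value with probability $\frac{1}{1+\alpha}>1-\alpha$. We prove that conservative boundary coverage persists under any number of constraints. For a mean vector restricted to any convex cone with nonempty interior, in any dimension and at any level, the corresponding HPD set covers the vertex with probability at least $1-\alpha$. The errors may be normal with known covariance, or spherically symmetric with unknown scale and at least one residual degree of freedom. It follows that, in regular parametric models with a full-dimensional convex parameter space and a continuous positive prior density, joint HPD sets have asymptotic coverage at least $1-\alpha$ at every fixed parameter value. This includes the faces, edges and corners at which the posterior is not asymptotically normal. We also extend the global lower bound $\frac{1-\alpha}{1+\alpha}$ to convex cones, in terms of their solid angle. Examples show that convexity cannot be dropped, and that the guarantee $1-\alpha$ is not uniform in the parameter.

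## 1. Introduction

Let $X\sim \mathrm N_p(\theta,I_p)$, where $\theta$ is known to lie in a closed convex cone $C$ with nonempty interior. Let $I_{\pi_0}(X)$ be the $100(1-\alpha)\%$ highest posterior density (HPD) credible set for the prior density $\pi_0=1_C$. When $p=1$ and $C=[0,\infty)$,

$$P_\theta(I_{\pi_0}(X)\ni\theta)\ge\frac{1-\alpha}{1+\alpha}\quad\text{for all }\theta\ge0, \tag{1}$$

and at the boundary

$$P_0(I_{\pi_0}(X)\ni0)=\frac1{1+\alpha}>1-\alpha. \tag{2}$$

The bound (1) is due to Roe and Woodroofe [15], and to Zhang and Woodroofe [19] for unknown variance. Marchand and Strawderman [11] obtained both (1) and (2) for symmetric unimodal pivots and truncated right Haar priors. Later work improved the constant [13], treated asymmetric pivots [12], and treated a lower bound on $|\theta|$ [6]. These results all concern a single scalar function of the parameter.

Most restricted problems involve several constraints: ordered treatment means, several nonnegative signals, or a positive semidefinite matrix of variance components. Our main result is that, for every $p$, every such cone $C$ and every $\alpha\in(0,1)$,

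$$P_0(I_{\pi_0}(X)\ni0)\ge1-\alpha, \tag{3}$$

with equality only for $C=\mathbb R^p$. The same holds for spherically symmetric errors whose unknown scale is estimated from a residual vector. Thus the Bayesian practice of declaring an effect when the HPD set excludes zero (see [9], [14]) gives a level $\alpha$ test against any convex cone of alternatives.

The vertex is the case that governs large samples. Near a fixed point, a convex parameter space looks like a convex cone with the true value at its vertex. At boundary points the usual approximations break down. The likelihood ratio statistic is not chi-square [5], the bootstrap is inconsistent [1], and the posterior is not asymptotically normal [2]. We deduce from (3) that, in regular models, the joint HPD set $I_n$ nevertheless satisfies

$$\liminf_{n\to\infty}P_{\theta_0}(I_n\ni\theta_0)\ge1-\alpha \tag{4}$$

at each point $\theta_0$ of a convex parameter space with nonempty interior, for any continuous positive prior density. No adjustment is needed, and the user need not know which constraints bind.

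The closest earlier result is that of Chen, Christensen and Tamer [3, Section 4]. They obtain conservative asymptotic coverage for likelihood-ordered credible sets when the local parameter space is a convex cone, and they allow partial identification. However, the quadratic approximation they assume is centred at the projection of a Gaussian vector onto the cone. For a centre in the cone, an inequality of Chen and Gao [4] shows that the posterior law of the likelihood ratio statistic dominates its sampling law. In an ordinary restricted model the centre is the unprojected vector, which falls outside a proper cone with probability at least one half. The domination can then fail (Section 3, part (f)), so a different argument is needed.

Our argument uses the Brunn–Minkowski inequality to compare the posterior with a one-parameter family that does not depend on $C$. This bounds the sampling tail probability of the HPD radius by an affine function of the marginal density. That function solves an elliptic equation, and (3) follows from a maximal inequality.

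Section 2 contains the finite-sample results, including an extension of (1). Section 3 gives applications and counterexamples. Section 4 establishes (4).

## 2. Cone restricted models

Let $C\subset\mathbb R^p$ be a closed convex cone with nonempty interior. Write $B(x,r)$ for the closed Euclidean ball, $\kappa$ for the volume of $B(0,1)$, and

$$\omega=\operatorname{vol}(C\cap B(0,1))/\kappa$$

for the solid angle of $C$. We observe $X=\theta+Z$ with $\theta\in C$, where $Z$ has density $g(|z|)/(p\kappa)$. The function $g$ is continuous, positive and strictly decreasing on $[0,\infty)$, and we extend it by $g(t)=g(0)$ for $t<0$. Thus

$$\bar F(r):=P(|Z|>r)=\int_r^\infty t^{p-1}g(t)\,dt,\qquad r\ge0.$$

The normal and Student cases have a special role:

$$\text{(N)}\quad g(t)\propto e^{-t^2/2};\qquad\qquad\text{(S)}\quad g(t)\propto(1+t^2)^{-(p+\nu)/2},\ \ \nu>0\qquad(t\ge0).$$

Under $\pi_0=1_C$, the marginal density is $m(x)=P(x+Z\in C)$, and $m(0)=\omega$. The posterior is the law of $x+Z$ conditioned to lie in $C$. Hence $I_{\pi_0}(x)=C\cap B(x,d(x))$, where $d(x)>0$ solves

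$$P(x+Z\in C,\ |Z|>d(x))=\alpha\, m(x). \tag{5}$$

The solution is unique by (7) below, and is therefore continuous in $x$. We also set

$$q(x)=P(x+Z\in C,\ |Z|\ge|x|)/m(x).$$

This is the posterior probability of the points whose posterior density does not exceed that of the origin. Note that $q(x)\le\alpha$ if and only if $|x|\ge d(x)$.

The comparison family is as follows.

**Definition 1.** For $\varepsilon\in\mathbb R$, let

$$w(\varepsilon)=\int_{-\varepsilon}^\infty(t+\varepsilon)^{p-1}g(t)\,dt,$$

and define $d_\varepsilon>-\varepsilon$ by

$$\int_{d_\varepsilon}^\infty(t+\varepsilon)^{p-1}g(t)\,dt=\alpha\, w(\varepsilon). \tag{6}$$

We have $w(0)=1$ and $\bar F(d_0)=\alpha$. The number $d_\varepsilon$ is the upper $\alpha$ quantile of the density $(t+\varepsilon)^{p-1}g(t)1_{\{t>-\varepsilon\}}/w(\varepsilon)$. For $\varepsilon'<\varepsilon$, the ratio of the density at $\varepsilon'$ to the density at $\varepsilon$ is nondecreasing in $t$. So $d_\varepsilon$ is nonincreasing in $\varepsilon$. It is also continuous, and it tends to $\infty$ as $\varepsilon\to-\infty$.

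Convexity enters through the next lemma. Its first step is the Brunn–Minkowski argument behind the isoperimetric inequality of Lions and Pacella [10].

**Lemma 1.** *For every $x\in\mathbb R^p$, there is an $\varepsilon\in\mathbb R$ such that $d(x)=d_\varepsilon$ and $m(x)\ge\omega\, w(\varepsilon)$.*

*Proof.* Let $\rho_0$ be the distance from $x$ to $C$. For $\rho\ge\rho_0$, define $s(\rho)\ge0$ by

$$\operatorname{vol}(C\cap B(x,\rho))=\omega\kappa\, s(\rho)^p.$$

Since $C+C\subset C$, we have for $\delta>0$

$$C\cap B(x,\rho+\delta)\supset\big(C\cap B(x,\rho)\big)+\big(C\cap B(0,\delta)\big).$$

The Brunn–Minkowski inequality states that $\operatorname{vol}^{1/p}$ is superadditive for sums of nonempty compact sets. It gives

$$s(\rho+\delta)\ge s(\rho)+\delta. \tag{7}$$

Also, $s$ is continuous and $s(\rho_0)=0$. So $s$ has an increasing, 1-Lipschitz inverse $\psi:[0,\infty)\to[\rho_0,\infty)$. For any interval $A$, a change of variables gives

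$$P(x+Z\in C,\ |Z|\in A)=\omega\int_{\{v:\,\psi(v)\in A\}}v^{p-1}g(\psi(v))\,dv. \tag{8}$$

Write $d=d(x)$ and $\varepsilon_1=s(d)-d$. The Lipschitz property gives $\psi(v)\le v-\varepsilon_1$ for $v\ge s(d)$, and $\psi(v)\ge v-\varepsilon_1$ for $v\le s(d)$. Since $g$ is nonincreasing on $\mathbb R$, (5) and (8) yield

$$\frac{\alpha\, m(x)}{\omega}\ge\int_d^\infty(t+\varepsilon_1)^{p-1}g(t)\,dt,\qquad\frac{(1-\alpha)\,m(x)}{\omega}\le\int_{-\varepsilon_1}^d(t+\varepsilon_1)^{p-1}g(t)\,dt. \tag{9}$$

The ratio of the first integral to the second is at most $\alpha/(1-\alpha)$, so $d_{\varepsilon_1}\le d$. Hence $d_\varepsilon=d$ for some $\varepsilon\le\varepsilon_1$. For this $\varepsilon$, (6) and (9) give

$$\alpha\, w(\varepsilon)=\int_d^\infty(t+\varepsilon)^{p-1}g(t)\,dt\le\int_d^\infty(t+\varepsilon_1)^{p-1}g(t)\,dt\le\frac{\alpha\, m(x)}\omega.\qquad\square$$

We next show that the curve $\varepsilon\mapsto(w(\varepsilon),\bar F(d_\varepsilon))$ lies below its tangent at $\varepsilon=0$.

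**Lemma 2.** *Let $p\ge2$, and assume* (N) *or* (S). *There is a constant $\lambda\in(0,\alpha)$ such that, whenever $d_\varepsilon>0$,*

$$\bar F(d_\varepsilon)\le\lambda+(\alpha-\lambda)\,w(\varepsilon), \tag{10}$$

*with strict inequality for $\varepsilon\ne0$.*

*Proof.* Let $S_\varepsilon$ have density $s^{p-1}g(s-\varepsilon)/w(\varepsilon)$ on $(0,\infty)$. As $p\ge2$, the mean $\mu_\varepsilon=E(1/S_\varepsilon)$ is finite. Put $Y_\varepsilon=1/(\mu_\varepsilon S_\varepsilon)$, which has mean one, and

$$L(\varepsilon)=\frac{\int_{d_\varepsilon}^\infty(t+\varepsilon)^{p-2}g(t)\,dt}{\int_{-\varepsilon}^\infty(t+\varepsilon)^{p-2}g(t)\,dt}.$$

If $y_\varepsilon$ is the lower $\alpha$ quantile of $Y_\varepsilon$, then

$$L(\varepsilon)=E\big[Y_\varepsilon1_{\{Y_\varepsilon\le y_\varepsilon\}}\big]=\max_y\big\{\alpha y-E(y-Y_\varepsilon)_+\big\}. \tag{11}$$

In particular, $0<L(\varepsilon)<\alpha$. We take $\lambda=L(0)$ and claim that

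$$L(\varepsilon)\ge\lambda\ \text{ for }\varepsilon>0,\qquad L(\varepsilon)\le\lambda\ \text{ for }\varepsilon<0. \tag{12}$$

To prove this we use the crossing argument of Karlin and Novikoff [8]. Let $D$ be the density of $Y_0$ minus the density of $Y_\varepsilon$, and let $c=\mu_0/\mu_\varepsilon$. At the point $1/(\mu_0s)$, the function $D$ has the sign of $g(s)-k\,g(cs-\varepsilon)$, for some constant $k>0$. In both cases (N) and (S), this is the sign of

$$\Gamma(s)=(cs-\varepsilon)_+^2-k_1s^2-k_0$$

for suitable constants $k_0$ and $k_1$. Now

$$\frac{\Gamma'(s)}{2s}=c\,(c-\varepsilon/s)_+-k_1.$$

So $\Gamma$ is a convex function of $s^2$ when $\varepsilon>0$, and a concave one when $\varepsilon<0$.

Suppose $\varepsilon>0$. Then $\{D<0\}$ is an interval $(y_1,y_2)$, unless it is empty, in which case $D=0$ and there is nothing to prove. Fix $y$ and let $\varphi(z)=(y-z)_+$. Let $\ell$ be the affine function agreeing with $\varphi$ at $y_1$ and $y_2$, or the constant $\varphi(y_1)$ if $y_2=\infty$. Then $(\varphi-\ell)D\ge0$ everywhere. Moreover $\int\ell D=0$, because the two laws have the same mean. Hence $E\varphi(Y_0)\ge E\varphi(Y_\varepsilon)$, and (11) gives $L(\varepsilon)\ge\lambda$. For $\varepsilon<0$, apply the same argument to $-D$. This proves (12).

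The set $\{\varepsilon:d_\varepsilon>0\}$ is an open interval containing $0$. On it, $d_\varepsilon$ is continuously differentiable by the implicit function theorem, and

$$w'(\varepsilon)=(p-1)\int_{-\varepsilon}^\infty(t+\varepsilon)^{p-2}g(t)\,dt>0.$$

Differentiating (6) gives

$$-(d_\varepsilon+\varepsilon)^{p-1}g(d_\varepsilon)\,\partial_\varepsilon d_\varepsilon=(\alpha-L(\varepsilon))\,w'(\varepsilon).$$

Therefore

$$\partial_\varepsilon\bar F(d_\varepsilon)=\Big(\frac{d_\varepsilon}{d_\varepsilon+\varepsilon}\Big)^{p-1}(\alpha-L(\varepsilon))\,w'(\varepsilon).$$

By (12), the right side is strictly smaller than $(\alpha-\lambda)w'(\varepsilon)$ for $\varepsilon>0$, and strictly larger for $\varepsilon<0$. So $\bar F(d_\varepsilon)-(\alpha-\lambda)w(\varepsilon)$ has its unique maximum at $\varepsilon=0$, where it equals $\lambda$. $\square$

The last ingredient is an analytic counterpart of optional stopping for a nonnegative martingale.

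**Lemma 3.** *Assume* (N) *or* (S), *and let $H=a_0+a_1m$ with $a_0,a_1\ge0$. Then*

$$P\big(\bar F(|Z|)\le H(Z)\big)\le H(0).$$

*Proof.* Put $K(x,y)=y^{-p}g(|x|/y)/(p\kappa)$ for $y>0$. Because $C$ is a cone,

$$m(x/y)=P(x+yZ\in C)=\int_CK(x-\theta,y)\,d\theta.$$

Direct differentiation shows that

$$\Delta_xK=K_y/y\ \text{ in case (N)},\qquad \Delta_xK+K_{yy}+(1-\nu)K_y/y=0\ \text{ in case (S)}.$$

Differentiating under the integral sign and setting $y=1$, we obtain $\mathcal Am=0$, where

$$\mathcal A=\Delta+a\sum_{i,j}x_ix_j\partial_i\partial_j+b\,x\cdot\nabla.$$

Here $(a,b)=(0,1)$ in case (N), and $(a,b)=(1,\nu+1)$ in case (S). Hence $\mathcal AH=0$. For any smooth concave $\varphi$, it follows that

$$\mathcal A\varphi(H)=\varphi''(H)\big\{|\nabla H|^2+a(x\cdot\nabla H)^2\big\}\le0.$$

The operator $\mathcal A$ is elliptic and commutes with orthogonal transformations. So the spherical average $v$ of $\varphi(H)$ also satisfies $\mathcal Av\le0$. By the weak minimum principle [7, Theorem 3.1], the minimum of $v$ over $B(0,r)$ is attained on the boundary. Since $v$ is radial, it is nonincreasing in the radius.

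Let $\xi$ be uniform on the unit sphere. Approximating $\min(\cdot,u)$ uniformly by smooth concave functions, we conclude that

$$\Psi(r,u)=E\min\{H(r\xi),u\}$$

is nonincreasing in $r$ for each $u$.

For $u\in(0,1]$, define $r(u)$ by $\bar F(r(u))=u$, and put $G(u)=\Psi(r(u),u)\ge0$. If $0<u'<u$, then $r(u')>r(u)$, and so

$$G(u)-G(u')\ge\Psi(r(u),u)-\Psi(r(u),u')\ge(u-u')\,P\big(H(r(u)\xi)\ge u\big).$$

Thus $G$ is nondecreasing, and $G'(u)\ge P(H(r(u)\xi)\ge u)$ for almost every $u$. The variable $\bar F(|Z|)$ is uniform on $(0,1)$ and independent of $Z/|Z|$. Therefore

$$P\big(\bar F(|Z|)\le H(Z)\big)=\int_0^1P\big(H(r(u)\xi)\ge u\big)\,du\le G(1)\le H(0).\qquad\square$$

We can now state the main result. The vertices of $C$ are the points of the subspace $C\cap(-C)$, which always contains $0$.

**Theorem 1.** *Let $C\subset\mathbb R^p$ be a closed convex cone with nonempty interior and solid angle $\omega$, and let $\alpha\in(0,1)$. For the model above and the prior $\pi_0=1_C$, the following hold.*

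(a) *For every $\theta\in C$,*

$$P_\theta(I_{\pi_0}(X)\ni\theta)\ge\frac{(1-\alpha)\,\omega}{(1-\alpha)\,\omega+\alpha}.$$

(b) *In cases* (N) *and* (S), *$P_0(q(X)\le\alpha)\le\alpha$, and*

$$P_\theta(I_{\pi_0}(X)\ni\theta)\ge1-\alpha\quad\text{for every }\theta\in C\cap(-C).$$

(c) *The inequalities in* (b) *are strict unless $C=\mathbb R^p$.*

*Proof.* **(a)** Fix $x$, write $d=d(x)$, and take $\varepsilon$ from Lemma 1. If $\varepsilon\le0$, then $d\ge d_0$ and $\bar F(d)\le\alpha$. If $\varepsilon>0$, then (6) gives

$$\omega\bar F(d)\le\alpha\,\omega\, w(\varepsilon)\le\alpha\, m(x),$$

while (5) gives $(1-\alpha)m(x)\le1-\bar F(d)$. In either case,

$$\bar F(d(x))\le\frac{\alpha}{(1-\alpha)\,\omega+\alpha}\quad\text{for all }x. \tag{13}$$

Non-coverage of $\theta$ implies $\bar F(|X-\theta|)<\bar F(d(X))$. Since $\bar F(|X-\theta|)$ is uniform, (a) follows.

**(b)** For $\theta\in C\cap(-C)$ we have $C+\theta=C$, so $d(x+\theta)=d(x)$. It therefore suffices to show that $P(|Z|\ge d(Z))\le\alpha$.

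If $C=\mathbb R^p$, then $d\equiv d_0$ and equality holds. If $p=1$ and $C=[0,\infty)$, then $q(x)=1$ for $x\le0$ and $q(x)=P(Z>x)/P(Z\le x)$ for $x>0$. The probability is then $\alpha/(1+\alpha)$, as in [11]. The negative half-line is symmetric.

Let $p\ge2$, and put $H=\lambda+(\alpha-\lambda)m/\omega$, so that $H(0)=\alpha$. Lemmas 1 and 2 give

$$\bar F(d(x))\le H(x)\quad\text{for all }x. \tag{14}$$

Consequently,

$$\{x:|x|\ge d(x)\}\subset\{x:\bar F(|x|)\le H(x)\}, \tag{15}$$

and Lemma 3 completes the proof.

**(c)** The case $p=1$ was computed above, so let $p\ge2$ and $C\ne\mathbb R^p$. If $x$ is interior to $C$, then $C-x$ contains both $C$ and a neighbourhood of $0$. Since $C$ lies in a half-space, this gives $m(x)>\omega$. Hence (14) is strict at $x$, whether or not the $\varepsilon$ of Lemma 1 is zero. Also, $\bar F(d(x))\ge\alpha m(x)\ge\alpha\omega$, so $d$ is bounded on the interior of $C$.

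On a ray from $0$ through an interior point, there is therefore a first point at which $|x|=d(x)$. Slightly before that point, we have both $|x|<d(x)$ and $\bar F(|x|)<H(x)$. By continuity, the two sets in (15) differ by a set with nonempty interior, which has positive probability. $\square$

Case (S) covers an unknown scale, with the truncated right Haar prior used in [11] and [19]. No unimodality is required here.

**Corollary 1.** *Let $C$ be as in Theorem 1. Let $(X,U)\in\mathbb R^p\times\mathbb R^\nu$, with $\nu\ge1$, have density*

$$\sigma^{-(p+\nu)}f_0\big((|x-\theta|^2+|u|^2)/\sigma^2\big),\qquad\theta\in C,\ \sigma>0.$$

*For the prior density $\sigma^{-1}1_C(\theta)$, the HPD set for $\theta$ satisfies the coverage bounds of Theorem 1, for every $\sigma$ and every $f_0$.*

*Proof.* Integrating out $\sigma$ leaves a posterior density proportional to

$$(|x-\theta|^2+|u|^2)^{-(p+\nu)/2}1_C(\theta).$$

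As $C$ is a cone, the HPD set is $C\cap B\big(X,|U|\,d(X/|U|)\big)$, with $d$ computed in case (S). By spherical symmetry, $Z=(X-\theta)/|U|$ has the law of case (S), whatever $f_0$ may be. The global bound now follows from (13). For $\theta\in C\cap(-C)$ we have $d(X/|U|)=d(Z)$, so parts (b) and (c) apply. $\square$

**Remark 1.** (a) Part (b) of Theorem 1 holds for all $\alpha$ with the same prior. So the posterior probability $q(X)$ is a valid frequentist p-value for the hypothesis $\theta=0$.

(b) The theorem concerns the joint HPD set of the restricted vector. Its image under any function is a confidence set for that function, with the same guarantee. Marginal HPD sets need not share this property. For the positive orthant with $p\ge2$, the posterior density of $\sum_i\theta_i$ vanishes at $0$, so its HPD set never contains $0$.

## 3. Examples

Parts (a) to (c) below are applications. Parts (d) to (f), all in case (N), show the limits of the results.

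(a) (linear models) Let $Y=W\beta+\sigma e$, where $W$ has full column rank and more rows than columns, and $e$ has a spherically symmetric density. Suppose that $A\beta\in C_0$, where $A$ has full row rank $p$ and $C_0\subset\mathbb R^p$ is a closed convex cone with nonempty interior. Take the prior $\sigma^{-1}1_{C_0}(A\beta)$. The unrestricted components of $\beta$ integrate out. With $\Sigma=A(W'W)^{-1}A'$, Corollary 1 applies to $X=\Sigma^{-1/2}A\hat\beta$ and $C=\Sigma^{-1/2}C_0$. Hence, when $A\beta=0$, the HPD set for $A\beta$ excludes $0$ with probability at most $\alpha$. For nonnegative signal strengths, this bounds the probability of a false discovery, whatever the number of signals and the correlations between their estimates.

(b) (order restrictions) In a one-way layout, let $A\beta$ be a basis of contrasts among the group means, and let $C_0$ express a simple, tree, umbrella or other partial order. By (a), rejecting homogeneity when the HPD set excludes $0$ is a level $\alpha$ test, for arbitrary group sizes leaving at least one residual degree of freedom. The chi-bar-square weights that calibrate the likelihood ratio test [16] are not needed.

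(c) (half-spaces) Here $\omega=1/2$, and Theorem 1(a) gives the bound $\frac{1-\alpha}{1+\alpha}$ in every dimension.

Half-spaces also show that $1-\alpha$ is the best constant in (3), even among proper cones. Take case (N) and $C=\{\theta_1\ge0\}$, and let $\theta'$ be a posterior draw. Then

$$q(X)=P\big(\chi^2_{p-1}+(\theta_1'-X_1)^2\ge|X|^2\,\big|\,X\big),$$

with an independent chi-square variable. The law of $(X_1,\theta_1')$ does not depend on $p$, and the $\chi^2_{p-1}$ density tends uniformly to zero as $p\to\infty$. So, at $\theta=0$, $q(X)$ differs by $o_P(1)$ from the uniform variable $P(\chi^2_{p-1}\ge\sum_{i\ge2}X_i^2\mid X)$. The coverage at $0$ therefore tends to $1-\alpha$.

(d) (a non-convex cone) Let $C\subset\mathbb R^2$ be the union of three sectors of angle $\gamma<\pi/6$, with axes $2\pi/3$ apart. Let $u$ be a unit vector interior to $C$. As $r\to\infty$, we have $m(ru)\to1$, and $|Z|/r\to1$ in probability conditionally on $|Z|\ge r$. So $q(ru)/\bar F(r)$ converges to the fraction of the unit circle centred at $u$ that lies in $C$.

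That circle meets the other two sectors only at the origin. By the inscribed angle theorem, the fraction is $\gamma/\pi$. The direction of $Z$ lies in $C$ with probability $3\gamma/(2\pi)$, and $q(x)<\alpha$ implies $0\notin I_{\pi_0}(x)$. Fatou's lemma gives

$$\liminf_{\alpha\to0}\frac{P_0(0\notin I_{\pi_0}(X))}{\alpha}\ge\frac{3\gamma}{2\pi}\cdot\frac\pi\gamma=\frac32.$$

Thus (3) can fail without convexity.

(e) (points away from the vertex) Let $C=[0,\infty)^p$ and $\theta=(3,\ldots,3)$, and let $\theta'$ be a posterior draw. Write $\phi$ and $\Phi$ for the standard normal density and cdf. The pairs $(X_i,\theta_i')$ are i.i.d., and

$$E(\theta_i'-X_i)^2=1-E\big[X_i\,\phi(X_i)/\Phi(X_i)\big].$$

Positive values of $X_i$ contribute at least $\phi(3)\int_0^6x\phi(x)\,dx>0.39\,\phi(3)$ to the last expectation. Since $\phi(y)/\Phi(-y)\le y+1$ for $y\ge0$, negative values subtract at most

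$$\phi(3)\int_0^\infty y(y+1)e^{-3y}\,dy=\tfrac5{27}\phi(3).$$

So $E(\theta_i'-X_i)^2<1=E(\theta_i-X_i)^2$. By the law of large numbers, $P(|\theta'-X|\ge|\theta-X|)\to0$ as $p\to\infty$. Coverage requires the conditional probability of this event given $X$ to be at least $\alpha$, so the coverage at $\theta$ tends to zero. A positive global bound such as Theorem 1(a) must therefore depend on the cone, whereas (3) does not.

(f) (comparison with the likelihood ratio test) The p-value of the likelihood ratio test of $\theta=0$ is $P(|\Pi_CZ|\ge|\Pi_Cx|)$, where $\Pi_C$ is the projection onto $C$. If $q(x)$ were always at least this large, (3) would be immediate. This is not so. Take

$$C=\{\theta\in[0,\infty)^4:\theta_2+\theta_3+\theta_4\ge\eta\theta_1\},\qquad\eta>0.$$

Let $E$ be the facet on which the last constraint binds, let $v$ be its outward unit normal, and let $x=te_1+Mv$ with $t,M>0$. Then $|\Pi_Cx|\le t$. So the p-value is at least

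$$\omega P(\chi_4^2\ge t^2)=\omega(1+t^2/2)e^{-t^2/2},$$

and $\omega\to1/16$ as $\eta\to0$.

To evaluate $q(x)$, write $\theta=y-sv/M$ with $y\perp v$ and $s\ge0$. By dominated convergence,

$$\lim_{M\to\infty}q(x)=\frac{\int_E\min\{e^{ty_1-|y|^2/2},1\}\,dy}{\int_Ee^{ty_1-|y|^2/2}\,dy}.$$

As $\eta\to0$, the three-dimensional cone $E$ shrinks to the ray through $e_1$, and this ratio tends to

$$\frac{\int_0^\infty\rho^2\min\{e^{t\rho-\rho^2/2},1\}\,d\rho}{\int_0^\infty\rho^2e^{t\rho-\rho^2/2}\,d\rho}=O(te^{-t^2/2})\qquad(t\to\infty).$$

Choosing $t$ large, then $\eta$ small, then $M$ large makes $q(x)$ an arbitrarily small fraction of the likelihood ratio p-value.

## 4. Regular models

We now consider data $X^{(n)}$ with jointly measurable densities $f_n(\cdot\,;\theta)$, where $\theta$ ranges over a Borel set $\Theta\subset\mathbb R^p$. Let $\pi$ be a prior density on $\Theta$ that gives a proper posterior almost surely. The HPD set is

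$$I_n=\{\theta\in\Theta:f_n(X^{(n)};\theta)\,\pi(\theta)\ge c_n\},$$

where $c_n$ is the largest threshold for which this set has posterior probability at least $1-\alpha$. All probabilities below are computed at a fixed $\theta_0\in\Theta$.

**Assumption 1.**

(i) The indicator of $\Theta_n=\sqrt n(\Theta-\theta_0)$ converges almost everywhere to the indicator of a closed convex cone $T$ with nonempty interior.

(ii) The density $\pi$ is positive and continuous at $\theta_0$, relative to $\Theta$.

(iii) There are a positive definite matrix $J$ and statistics $V_n$ converging in law to $V\sim\mathrm N_p(0,J)$ such that, for almost every $h\in T$,

$$\log\Lambda_n(h):=\log\frac{f_n(X^{(n)};\theta_0+h/\sqrt n)}{f_n(X^{(n)};\theta_0)}=h'V_n-\tfrac12h'Jh+o_P(1).$$

(iv) For every sequence $M_n\to\infty$, the posterior probability of $\{\sqrt n\,|\theta-\theta_0|>M_n\}$ tends to zero in probability.

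Conditions (iii) and (iv) are local asymptotic normality and root-$n$ posterior concentration. They do not require the model to be defined outside $\Theta$.

**Theorem 2.** *Under Assumption 1, for every $\alpha\in(0,1)$,*

$$\liminf_{n\to\infty}P_{\theta_0}(I_n\ni\theta_0)\ge1-\alpha.$$

*The inequality is strict if $T\ne\mathbb R^p$.*

*Proof.* Define

$$R_n(h)=\Lambda_n(h)\,\frac{\pi(\theta_0+h/\sqrt n)}{\pi(\theta_0)}\ \text{ for }h\in\Theta_n,\qquad R_n(h)=0\ \text{ otherwise},$$

and let $R(h;v)=e^{h'v-h'Jh/2}1_T(h)$. We first show that

$$\int|R_n(h)-R(h;V_n)|\,dh\to0\quad\text{in probability}. \tag{16}$$

For almost every $h\in T$, the variables $\Lambda_n(h)$ are nonnegative, have mean at most one, and converge in law to a variable with mean one. They are therefore uniformly integrable. For almost every $h\notin T$, both functions in (16) vanish for large $n$. So, for each $k>0$ and almost every $h$,

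$$E\big[\,|R_n(h)-R(h;V_n)|\,1_{\{|V_n|\le k\}}\big]\to0.$$

For large $n$, these expectations are uniformly bounded on each ball $\{|h|\le M\}$. Dominated convergence and the tightness of $V_n$ give (16) with the integral restricted to any fixed ball. The same then holds on $\{|h|\le M_n\}$ for some sequence $M_n\to\infty$.

Outside this ball, the integral of $R(\cdot\,;V_n)$ is $o_P(1)$ by tightness. By (iv),

$$\int_{|h|>M_n}R_n=o_P(1)\int_{|h|\le M_n}R_n=o_P(1).$$

This proves (16). Since $v\mapsto R(\cdot\,;v)$ is continuous into $L^1(\mathbb R^p)$, it follows that $R_n$ converges in law to $R(\cdot\,;V)$ in that space.

For a nonnegative, nonzero $f\in L^1(\mathbb R^p)$, put

$$Q(f)=\int f\,1_{\{f\le1\}}\Big/\int f.$$

The functional $Q$ is continuous at each $f$ for which $\{f=1\}$ is a null set. To see this, pass to a subsequence that converges almost everywhere and has an integrable majorant. The set $\{R(\cdot\,;V)=1\}$ lies on the surface of an ellipsoid, so $Q(R_n)$ converges in law to $Q(R(\cdot\,;V))$.

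The substitution $\theta=J^{1/2}h$ identifies this limit as $q(X)$ in case (N), with $X=J^{-1/2}V\sim\mathrm N_p(0,I_p)$ and $C=J^{1/2}T$.

Finally, if $\theta_0\notin I_n$, then every point of $I_n$ has larger posterior density than $\theta_0$, so $Q(R_n)\le\alpha$. By the portmanteau theorem,

$$\limsup_{n\to\infty}P_{\theta_0}(\theta_0\notin I_n)\le P_0(q(X)\le\alpha).$$

The conclusions follow from parts (b) and (c) of Theorem 1. $\square$

For a truncated prior, the standard conditions of the Bernstein–von Mises theorem are enough.

**Corollary 2.** *Consider i.i.d. observations from a model indexed by an open set $\Omega\supset\Theta$, and let $\theta_0\in\Theta$. Suppose that the model is differentiable in quadratic mean at $\theta_0$, with nonsingular information matrix $J$. Suppose also that, for each $\delta>0$, there are uniformly consistent tests of $\theta_0$ against $\{\theta\in\Omega:|\theta-\theta_0|\ge\delta\}$. Let $\pi$ be the truncation to $\Theta$ of a probability density on $\Omega$ that is continuous and positive near $\theta_0$. Then* (4) *holds in each of the following cases.*

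(a) *$\Theta$ is convex with nonempty interior.*

(b) *Near $\theta_0$, the set $\Theta$ is given by finitely many continuously differentiable constraints $b_j(\theta)\ge0$ with $b_j(\theta_0)=0$, and some vector $h$ satisfies $\nabla b_j(\theta_0)'h>0$ for all $j$.*

*Proof.* In case (a), the sets $\Theta_n$ increase to a convex cone. Its boundary is null, so (i) holds with $T$ equal to its closure. In case (b), take $T=\{h:\nabla b_j(\theta_0)'h\ge0\text{ for all }j\}$. This cone has nonempty interior, and the indicators converge outside finitely many hyperplanes.

Condition (ii) is immediate, and (iii) is the standard consequence of differentiability in quadratic mean [17, Theorem 7.2].

By the Bernstein–von Mises theorem [17, Theorem 10.1], the untruncated posterior of $\sqrt n(\theta-\theta_0)$ is within $o_P(1)$ of $\mathrm N_p(J^{-1}V_n,J^{-1})$ in total variation. Its mass on $\Theta_n$ is thus bounded away from zero in probability, while its mass on $\{|h|>M_n\}$ is $o_P(1)$. Conditioning on $\Theta_n$ gives (iv). $\square$

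**Example 1** (Multivariate variance components). Consider a balanced one-way normal random effects model with vector responses and $n$ groups of fixed size $k\ge2$. The scalar variance ratio in this model was studied by Zhang and Woodroofe [18]. The parameters are the mean, a positive definite within-group covariance $\Sigma_w$, and a positive semidefinite between-group covariance $\Sigma_b$. They form a convex set. The model extends to a regular exponential family on the open set where $\Sigma_w$ and $\Sigma_w+k\Sigma_b$ are positive definite. For priors as in Corollary 2, the joint HPD set therefore has asymptotic coverage at least $1-\alpha$, whatever the rank of the true $\Sigma_b$.

Two questions remain open. First, (2) holds for every symmetric unimodal pivot, whereas for known scale and $p\ge2$ we have proved (3) only in the normal and Student cases. We do not know whether it holds for every spherically symmetric unimodal density. Second, Theorem 2 is a pointwise statement, and part (e) of Section 3 shows that it cannot in general be made uniform. It would be useful to identify the cones for which the minimum coverage stays close to the nominal level.
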